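# Adaptive Bilateral Teleoperation without Excitation: Finite Total Distortion under Delay and the Exact Price of Passivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive control keeps a delayed teleoperator stable, but it distorts the force felt by the operator. This paper shows that the distortion can be made a transient. We consider nonlinear manipulators joined by a virtual spring that saturates at $\bar f$, with time-stamped communication and a known round-trip bound $h$. Distortion is the integral of the squared force by which the system differs from the undelayed teleoperator, after a shift of the slave's clock. For any damping $b>0$ and energy allowance $E_0>0$, a new energy reserve makes every force predictor bounded by $\bar f$ passive, and adds at most

$$\Pi=-2\bar f^2h\,\ln\!\big(1-e^{-2bE_0/(\bar f^2h)}\big)$$

to its cumulative squared error. For the given slave law, no smaller constant works for all predictors. Suppose that the slave and its environment obey a known Lipschitz model that is affine in $p$ unknown parameters. Then the distortion over an infinite horizon is at most $(p+1)\bar f^2h+\Pi$ for every operator, with no excitation condition, and the coefficient of $p$ is optimal for that slave law. A least-squares version covers unknown contact laws and finite-energy disturbances when the regressor is bounded.

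## 1. Introduction

A bilateral teleoperator lets a person move a remote robot and feel what it touches. It should be passive, so that it remains stable with every passive operator and environment. It should also be transparent, so that the communication link is not felt. Under delay these requirements conflict [1]. Scattering methods [2] and proportional-plus-damping (P+d) control [3] obtain stability by changing the felt dynamics, and the change lasts as long as the robots move.

Adaptive schemes address the uncertainty of the robot models [4, 5]. Li, Yin, Zhang, Dong and Johansson [6] proposed to improve performance under time-varying delays by identifying the parameters without any excitation. They measured the result by position and force errors integrated over an infinite horizon. Identification on these terms is impossible in general (Remark 5), and recent composite controllers still assume interval excitation [7]. The performance question remains: can a passive delayed teleoperator have a *finite* integrated error when nothing is assumed about how the operator moves?

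Two further lines of work bear on this question. Predictive and model-mediated schemes display the force of a local model [8, 9], in some cases with an energy regulator or a passive model update [8, 10]. Passivity controllers and energy tanks modify a desired force to respect an energy budget [11, 12], and recent versions optimize the modification at each instant [13, 14]. These are the closest designs to ours. To our knowledge, they give neither a horizon-independent bound on the accumulated modification nor a lower bound on what is possible.

This paper answers the question for a saturating spring and time-stamped communication with known delay bounds. It makes three contributions.

First, passivity is separated from prediction. Any predictor bounded by the force limit can be made passive at the one-time cost $\Pi$ (Theorem 7). The damping and the energy allowance may be arbitrarily small, whatever the stiffness and the delay.

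Second, the total distortion is finite for models that are affine in their unknowns, under the regularity stated in Assumption 3 and Theorem 9. No excitation, probing signal or force sensor is used, and the parameters need not converge.

Third, the costs are sharp. For the given slave law, $\Pi$ is the exact worst-case price of passivity (Theorem 10), and each parameter can cost a full round trip (Proposition 11). For stiff coupling and small $bE_0$, a cost of order $\Pi$ remains even if the slave law is free and the force is known (Proposition 12).

Several tools come from online learning. Lemma 6 adapts Vovk's aggregation of square-loss forecasts, in the form where an expert may depend on the learner's own forecast [15, 16]. Treating each phase of the delay separately follows Weinberger and Ordentlich [17]. The counting and least-squares arguments for the predictors are versions of standard ones [18, 19]. The new step is to identify the physical energy reserve with the weight of such an expert, which yields passivity and the optimal constant together.

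Section 2 formulates the problem and Section 3 gives the controller. Section 4 proves passivity and stability. Section 5 bounds the performance index from above and below. Section 6 evaluates the bounds on an example, and Section 7 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or Hilbert norm, or the induced operator norm. The superscript $T$ denotes transposition, $a_+=\max\{a,0\}$, and $\mathbb E$ denotes expectation.

## 2. Problem Formulation and Preliminaries

The master ($i=m$) and the slave ($i=s$) obey

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=F_i+\tau_i,\qquad q_i\in\mathbb R^n, \tag{1}$$

where $F_i$ is the external force and $\tau_i$ is the control. The usual properties are assumed [3].

- **P1.** $M_i$ is symmetric and lies between two positive multiples of $I$.
- **P2.** $\dot M_i=C_i+C_i^T$.
- **P3.** $\|C_i(q,y)z\|\le c_i\|y\|\|z\|$.
- **P4.** $G_i=\nabla U_i$ with $U_i\ge0$. Any fixed gravity compensation is included in $G_i$.

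**Assumption 1.** The two sides share a clock, and $q_m(0)$ is known to the slave. There are known $h_m,h_s\ge0$, with $h=h_m+h_s>0$, such that data sent by side $i$ at time $t$ reach the other side, time-stamped, by time $t+h_i$.

Continuous delays $0\le T_i(t)\le h_i$ meet the arrival condition by the intermediate value theorem. No bound on $\dot T_i$ is needed.

A *motion* is a pair $(q_m,q_s)$ on $[0,\infty)$ with locally Lipschitz velocities. We set $q_m(t)=q_m(0)$ for $t<0$. A *controller* is a deterministic rule with locally integrable outputs. It computes $\tau_m(t)$ from $q_m|_{[0,t]}$ and $q_s|_{[0,t-h_s]}$, and $\tau_s(t)$ from $q_s|_{[0,t]}$ and $q_m|_{[-h_m,t-h_m]}$. This is the information guaranteed by Assumption 1. By (1), every motion is produced by suitable external forces.

Fix a stiffness $k>0$, a force limit $\bar f>0$ and a damping $b>0$. The virtual spring is

$$\varphi(z)=\frac{kz}{\max\{1,\;k\|z\|/\bar f\}}.$$

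It is $k$-Lipschitz and bounded by $\bar f$. It is the gradient of a radially unbounded function $S\ge0$ with $S(0)=0$. Write $S_0=S(q_m(0)-q_s(0))$.

**Definition 2.** A controller is *passive with allowance* $E_0>0$ if, for every motion and every $T\ge0$,

$$\int_0^T(\tau_m^T\dot q_m+\tau_s^T\dot q_s)\,dt\le S_0+E_0. \tag{2}$$

To compare with an undelayed system, shift the slave's clock and put

$$v=\dot q_m,\qquad x(t)=q_s(t+h_m),\qquad f(t)=\varphi\big(q_m(t)-x(t)\big).$$

At time $t$ the master knows $x$ and $f$ only up to time $t-h$. Any master torque can be written as

$$\tau_m=-bv-g, \tag{3}$$

and we set $d=g-f$. Except in Proposition 12, the slave law is

$$\tau_s(t)=\varphi\big(q_m(t-h_m)-q_s(t)\big). \tag{4}$$

The closed loop is then

$$\begin{aligned}
M_m(q_m)\ddot q_m+C_m\dot q_m+G_m(q_m)&=F_m(t)-d(t)-b\dot q_m-\varphi(q_m-x),\\
M_s(x)\ddot x+C_s\dot x+G_s(x)&=F_s(t+h_m)+\varphi(q_m-x).
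\end{aligned} \tag{5}$$

This is the *undelayed* P+d teleoperator, with $d$ subtracted from the operator's force. Apart from the slave's lag $h_m$, the whole effect of the delay on position tracking and force reflection is contained in $d$. We therefore use the distortion index

$$J(T)=\int_0^T\|d(t)\|^2dt. \tag{6}$$

Unlike the indexes of [6], it is quadratic and refers to the undelayed system. For comparison, the conventional choice $g(t)=\varphi(q_m(t)-x(t-h))$ gives $d=khv$ in steady unsaturated motion, so its index grows linearly in $T$.

The next assumption is used for prediction only. Passivity does not depend on it.

**Assumption 3.** For almost every $t\ge0$, the slave and its environment satisfy

$$M_\theta(x)\ddot x+N_\theta(x,\dot x)=f+w, \tag{7}$$

where $w$ is a disturbance. The unknown $\theta$ lies in a known bounded, closed, convex subset $\Theta$ of a Hilbert space $\mathcal H$. The known model $M_\vartheta(x)\ddot x+N_\vartheta(x,\dot x)$ is affine in $\vartheta$. Its linear part is a bounded operator $Y(x,\dot x,\ddot x):\mathcal H\to\mathbb R^n$ that depends continuously on its arguments. Uniformly over $\vartheta\in\Theta$, the functions $M_\vartheta$ and $N_\vartheta$ are bounded and Lipschitz, and $M_\vartheta=M_\vartheta^T\ge\rho I$ with $\rho>0$.

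Here $N_\theta$ collects the Coriolis, gravity, friction and contact forces. If $(x,\dot x)$ stays in a known ball, local bounds suffice. One composes the model with the projection onto that ball, which preserves the affine dependence on $\vartheta$.

Infinite-dimensional $\mathcal H$ allows unknown contact laws. For example, let the normal force be an unknown function of the end-effector height, with known bounds on its size and slope. On a bounded interval these functions form a bounded closed convex subset of the Sobolev space $H^1$, where point evaluation is continuous. This covers a wall of unknown position and stiffness.

## 3. Adaptive Control Design

A *predictor* is a measurable signal $\hat f(t)$, computed from the master's information, with $\|\hat f\|\le\bar f$. Its error is $\tilde f=\hat f-f$. We first describe how a predictor is made passive, and then construct two predictors.

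Put $\lambda=2b/(\bar f^2h)$. The master keeps an energy reserve in a delay line:

$$X(t)=E_0\quad(0\le t<h),\qquad X(t+h)=X(t)+h\big(b\|v(t)\|^2+v(t)^Td(t)\big). \tag{8}$$

The value $X(t)$ is available at time $t$, because $d(t-h)$ is.

If $v=0$, set $g=\hat f$. Otherwise put

$$u=\frac{v}{\|v\|},\qquad \beta=\frac{2b\|v\|}{\bar f},\qquad \hat y=\frac{u^T\hat f}{\bar f}\in[-1,1],$$

and let $\sigma^*>0$ solve

$$\sinh\sigma\cdot\exp\Big((\sigma+\beta)\hat y+\tfrac12(\sigma+\beta)^2\Big)=\frac{\sinh\beta}{e^{\lambda X}-1}. \tag{9}$$

The left side increases from $0$ to $\infty$, since its logarithmic derivative is $\coth\sigma+\hat y+\sigma+\beta>0$. The root is therefore unique whenever $X>0$, and Theorem 7 shows that $X$ stays positive. The master law is (3) with

$$g=\hat f+\bar f\,\min\{\sigma^*,2\}\,u. \tag{10}$$

**Remark 4.** The correction is a variable damper, and $\|g\|\le3\bar f$. At low speed the total damping is approximately $b\coth(\lambda X/2)$, which approaches $b$ as the reserve fills. By the implicit function theorem, $\sigma^*$ is smooth in $(\beta,\hat y,X)$ and vanishes at $\beta=0$. Hence $g$ is locally Lipschitz in $(v,\hat f)$, including at $v=0$.

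For the predictors, write $Y(t)=Y(x,\dot x,\ddot x)(t)$ and define the residual

$$r_\vartheta(t)=M_\vartheta(x)\ddot x+N_\vartheta(x,\dot x)-f=Y(t)(\vartheta-\theta)+w(t). \tag{11}$$

For $t\ge h$ and $\vartheta\in\Theta$, the master can solve

$$M_\vartheta(z)\ddot z+N_\vartheta(z,\dot z)=\varphi(q_m-z)$$

on $[t-h,t]$, starting from the received state $(x,\dot x)(t-h)$. Let $f_\vartheta(t)=\varphi(q_m(t)-z(t))$ be the resulting force. Both predictors output zero for $t<h$. For $t\ge h$ they are defined as follows.

**Predictor A** (for $\dim\mathcal H<\infty$). Let $\Theta_t$ be the set of $\vartheta\in\Theta$ with $r_\vartheta=0$ almost everywhere on $[0,t-h]$. Take $\hat f(t)$ to be the center of the smallest ball containing $\{f_\vartheta(t):\vartheta\in\Theta_t\}$, or zero if this set is empty.

**Predictor B.** Fix $\kappa>0$ and $\theta_0\in\Theta$, and set

$$Q_t(\vartheta)=\kappa\|\vartheta-\theta_0\|^2+\int_0^t\|r_\vartheta\|^2ds,\qquad \hat\theta(t)=\arg\min_{\Theta}Q_t,\qquad \hat f(t)=f_{\hat\theta(t-h)}(t). \tag{12}$$

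Both outputs have norm at most $\bar f$. For Predictor A, projecting the center onto the ball of radius $\bar f$ cannot increase its distance to any $f_\vartheta(t)$. Since the center is unique, it already lies in that ball.

Over an interval of length $h$, the reserve and the estimates are fixed by earlier data, and $g$ depends continuously on the master's velocity and position history. The closed loop is thus a Carathéodory functional differential equation. The estimates below hold along motions, so they apply to every closed-loop solution with locally bounded external forces.

**Remark 5.** The stability proof in [6] uses the identity $z_i=P_i\tilde\theta_i$, in the notation of that paper. Its update laws instead give

$$\tfrac{d}{dt}(z_i-P_i\tilde\theta_i)=-\mu_i(z_i-P_i\tilde\theta_i),\qquad (z_i-P_i\tilde\theta_i)(0)=-P_{i0}\tilde\theta_i(0).$$

The claimed parameter convergence can fail. Let both robots rest at the same position, with errors only in parameters that do not enter $G_i$. Then the robots stay at rest, $z_i\equiv0$, and the errors remain constant. No estimator can recover those parameters from such data. For this reason we seek only to predict the force along the motion that actually occurs.

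## 4. Stability Analysis

Let $W(X)=1-e^{-\lambda X}$. The following inequality controls energy and distortion at once.

**Lemma 6.** *Let $X>0$, $v\in\mathbb R^n$ and $\|\hat f\|\le\bar f$, and let $g$ be given by (10), with $g=\hat f$ if $v=0$. For every $f$ with $\|f\|\le\bar f$, the number $X^+=X+h(b\|v\|^2+v^T(g-f))$ satisfies*

$$W(X^+)\ge W(X)\exp\frac{\|g-f\|^2-\|\hat f-f\|^2}{2\bar f^2}. \tag{13}$$

*In particular, $X^+>0$.*

*Proof.* For $v=0$ the two sides are equal. Otherwise write

$$W=W(X),\qquad \sigma=\min\{\sigma^*,2\},\qquad \gamma=\hat y+\sigma,\qquad y=u^Tf/\bar f\in[-1,1].$$

The vectors $g$ and $\hat f$ differ only along $u$. Therefore

$$\frac{\|g-f\|^2-\|\hat f-f\|^2}{2\bar f^2}=\sigma(\gamma-y)-\frac{\sigma^2}{2},\qquad \lambda(X^+-X)=\beta(\gamma-y)+\frac{\beta^2}{2}.$$

So (13) is equivalent to $\Phi(y)\le1$, where

$$\Phi(y)=We^{\sigma(\gamma-y)-\sigma^2/2}+(1-W)e^{-\beta(\gamma-y)-\beta^2/2}.$$

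Since $\Phi$ is convex on $\mathbb R$, it suffices to check $y=\pm1$. We have

$$\tfrac12\big(\Phi(-1)-\Phi(1)\big)=We^{\sigma\gamma-\sigma^2/2}\sinh\sigma-(1-W)e^{-\beta\gamma-\beta^2/2}\sinh\beta.$$

The ratio of the two terms on the right equals the left side of (9) divided by its right side. Hence $\Phi(-1)\le\Phi(1)$, with equality if $\sigma=\sigma^*$.

Suppose $\gamma\ge1$. Convexity and $\Phi(-1)\le\Phi(1)$ make $\Phi$ nondecreasing on $[1,\infty)$. Thus

$$\Phi(-1)\le\Phi(1)\le\Phi(\gamma)=We^{-\sigma^2/2}+(1-W)e^{-\beta^2/2}\le1.$$

Suppose $\gamma<1$. Then $\sigma<2$, so $\sigma=\sigma^*$ and $\Phi(-1)=\Phi(1)$. Since also $\gamma>-1$, there is a random sign $Z$ with mean $\gamma$. Hoeffding's lemma [20] gives $\mathbb E\,e^{a(\gamma-Z)}\le e^{a^2/2}$ for every real $a$. Taking $a=\sigma$ and $a=-\beta$ yields $\Phi(\pm1)=\mathbb E\,\Phi(Z)\le1$. ∎

**Theorem 7.** *Under Assumption 1, let $b,E_0>0$ and let $\hat f$ be any predictor. The controller (3), (4), (8)–(10) is well defined, and the following claims hold for every motion and every $T\ge0$.*

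1. *It is passive with allowance $E_0$. More precisely,*
$$\int_0^T(\tau_m^T\dot q_m+\tau_s^T\dot q_s)\,dt+S\big(q_m(T-h_m)-q_s(T)\big)\le S_0+E_0. \tag{14}$$
2. *Its distortion satisfies*
$$J(T)\le\int_0^T\|\tilde f\|^2dt+\Pi,\qquad \Pi=-2\bar f^2h\ln\big(1-e^{-2bE_0/(\bar f^2h)}\big). \tag{15}$$

*Proof.* By Lemma 6 and induction over intervals of length $h$, $X(t)>0$ for all $t$. Since $\|\tilde f\|\le2\bar f$, the lemma also gives $W(X(t+h))\ge e^{-2}W(X(t))$. Thus $\ell(t)=\ln W(X(t))$ is negative and locally bounded. Taking logarithms in (13) gives

$$\|d(t)\|^2-\|\tilde f(t)\|^2\le2\bar f^2\big(\ell(t+h)-\ell(t)\big).$$

Integration over $[0,T]$ yields

$$J(T)-\int_0^T\|\tilde f\|^2dt\le2\bar f^2\Big(\int_T^{T+h}\ell\,dt-\int_0^h\ell\,dt\Big)\le-2\bar f^2h\ln W(E_0)=\Pi.$$

This proves Claim 2.

For Claim 1, put $T'=(T-h_m)_+$. Differentiating $S(q_m(t-h_m)-q_s(t))$ and using (4) gives

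$$\int_0^T\tau_s^T\dot q_s\,dt+S\big(q_m(T-h_m)-q_s(T)\big)=S_0+\int_0^{T'}v^Tf\,dt. \tag{16}$$

By (3), it remains to show that

$$B:=E_0+\int_0^T(b\|v\|^2+v^Tg)\,dt-\int_0^{T'}v^Tf\,dt\ge0.$$

Integrating (8) gives

$$\frac1h\int_T^{T+h}X\,dt=E_0+\int_0^T(b\|v\|^2+v^Td)\,dt.$$

For $t\in(T',T]$, replace $X(t+h)$ by $X(t)+h(b\|v\|^2+v^Tg)(t)$. The new value is positive, by Lemma 6 with $f=0$. All the replaced values have arguments in $[T,T+h]$, and the replacement adds $\int_{T'}^Tv^Tf\,dt$ to the average above. Hence $B$ is the average of a positive function, and (14) follows. ∎

Since $1-e^{-a}\ge a/(1+a)$ for $a>0$,

$$\Pi\le2\bar f^2h\ln\Big(1+\frac{\bar f^2h}{2bE_0}\Big). \tag{17}$$

Small damping and a small allowance are therefore paid for only logarithmically, and only once. The usual stability conclusions hold however poor the predictor is.

**Proposition 8.** *Consider a solution of (1), under P1–P4, with the controller of Theorem 7.*

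1. *If $\int_0^TF_i^T\dot q_i\,dt$ is bounded above in $T$ for $i=m,s$, then $\dot q_m$, $\dot q_s$ and $q_m-q_s$ are bounded.*
2. *If $G_i=0$ and $F_i=-b_i\dot q_i$ with any $b_m,b_s>0$, then $\dot q_m$, $\dot q_s$ and $q_m-q_s$ tend to zero.*

*Proof.* Let $H=\sum_i(\frac12\dot q_i^TM_i\dot q_i+U_i)$. By P2 and (14),

$$H(T)+S\big(q_m(T-h_m)-q_s(T)\big)\le H(0)+S_0+E_0+\sum_i\int_0^TF_i^T\dot q_i\,dt.$$

This bounds both velocities and the delayed position error, and Claim 1 follows.

In Claim 2 the same inequality makes the velocities square integrable. The torques are bounded, so P1 and P3 bound the accelerations. Barbalat's lemma gives $\dot q_i\to0$, and hence $\ddot q_s=M_s^{-1}\tau_s+o(1)$.

The function $M_s^{-1}\tau_s$ is uniformly continuous, by P1–P3 and (4). Its integral over $[t,t+\delta]$ tends to zero for each $\delta>0$, so the function itself tends to zero. Thus $q_m(t-h_m)-q_s(t)\to0$. Since $\dot q_m\to0$, also $q_m-q_s\to0$. ∎

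## 5. Tracking Performance and Its Limits

### 5.1 Finite distortion without excitation

**Theorem 9.** *Let Assumptions 1 and 3 hold, and use the passive controller of Theorem 7. The following claims hold for every master motion.*

1. *If $\dim\mathcal H=p<\infty$ and $w=0$, Predictor A is exact outside a set of times of measure at most $(p+1)h$, and*
$$J(\infty)\le(p+1)\bar f^2h+\Pi. \tag{18}$$
2. *If $\|Y(t)\|\le\bar Y$ along the motion, Predictor B gives, for every $T$,*
$$J(T)\le\Pi+\bar f^2h+\Lambda^2h^2\Big(1+\frac{h\bar Y^2}{\kappa}\Big)\Big(\kappa\|\theta-\theta_0\|^2+\int_0^T\|w\|^2dt\Big). \tag{19}$$
*Here $\Lambda$ depends only on $h$, $k$, $\bar f$ and the bounds in Assumption 3. In particular, $J(\infty)<\infty$ if $w$ is square integrable.*

*Proof.* Write the simulated dynamics as a first-order system in $(z,\dot z)$. By Assumption 3, it has a Lipschitz constant $L$ that is independent of $\vartheta$ and of $q_m$. By (11), the true state solves the same system with the additional acceleration $M_\vartheta^{-1}r_\vartheta$. Gronwall's inequality gives

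$$\|f_\vartheta(t)-f(t)\|\le\Lambda\int_{t-h}^t\|r_\vartheta\|\,ds,\qquad \Lambda=ke^{Lh}/\rho. \tag{20}$$

The interval $[0,h)$ contributes at most $\bar f^2h$ to $\int\|\tilde f\|^2dt$. By (15), it remains to bound the prediction error for $t\ge h$.

*Claim 1.* Let $P(t)=\int_0^tY^TY\,ds$ and $R(t)=\operatorname{rank}P(t)$. By (11),

$$\Theta_t=\Theta\cap\big(\theta+\ker P(t-h)\big).$$

This set contains $\theta$, and $f_\theta(t)=f(t)$. The smallest enclosing ball has radius at most $\bar f$, so $\|\tilde f(t)\|\le\bar f$.

Suppose $R(t)=R(t-h)$. The kernels of $P(t)$ and $P(t-h)$ are nested, so they coincide. Every $\vartheta\in\Theta_t$ then has $r_\vartheta=0$ almost everywhere on $[0,t]$, and (20) gives $\tilde f(t)=0$. The remaining times in $[h,T]$ have measure at most

$$\int_h^T\big(R(t)-R(t-h)\big)dt=\int_{T-h}^TR\,dt-\int_0^hR\,dt\le ph.$$

This proves Claim 1.

*Claim 2.* Let $Q^*(t)=\min_\Theta Q_t$. Fix $t\ge h$, and put

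$$\vartheta_0=\hat\theta(t-h),\qquad \vartheta_1=\hat\theta(t),\qquad \delta=\|\vartheta_1-\vartheta_0\|.$$

Write $|\cdot|_2$ for the norm of $L^2(t-h,t)$. Strong convexity and optimality of $\vartheta_0$ over $\Theta$ give $Q_{t-h}(\vartheta_1)\ge Q^*(t-h)+\kappa\delta^2$. Hence

$$Q^*(t)-Q^*(t-h)\ge\kappa\delta^2+|r_{\vartheta_1}|_2^2.$$

By (11), $|r_{\vartheta_0}|_2\le|r_{\vartheta_1}|_2+\sqrt h\,\bar Y\delta$. Applying the Cauchy–Schwarz inequality here and in (20) gives

$$\|\tilde f(t)\|^2\le\Lambda^2h\Big(1+\frac{h\bar Y^2}{\kappa}\Big)\big(Q^*(t)-Q^*(t-h)\big).$$

Since $Q^*$ is nonnegative and nondecreasing, the integral of the last factor over $[h,T]$ is at most $hQ^*(T)$. Finally,

$$Q^*(T)\le Q_T(\theta)=\kappa\|\theta-\theta_0\|^2+\int_0^T\|w\|^2dt,$$

which gives (19). ∎

Bound (18) does not depend on the spring stiffness, the contact stiffness or the duration of the task, but it requires exact data. Bound (19) tolerates disturbances and does not involve $\dim\mathcal H$. Its constant $\Lambda$ can be large for stiff contacts.

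### 5.2 The exact price of passivity

In the rest of this section, $\chi:\mathbb R\to[0,1]$ is smooth and supported in $(0,h)$. The number $h'=\int\chi^2\,dt$ can be taken arbitrarily close to $h$. *Block $j$* is the interval $[jh,(j+1)h)$, and $u$ now denotes a fixed unit vector.

The next theorem shows that (15) cannot be improved, already for the zero predictor.

**Theorem 10.** *Let the slave use (4). Suppose that a master law makes the controller passive with allowance $E_0$, and that*

$$J(T)\le\int_0^T\|f\|^2dt+\Pi'$$

*for all smooth motions and all $T$. Then $\Pi'\ge\Pi$.*

*Proof.* Fix $\nu>0$, and let $s_0,s_1,\dots$ be independent uniform signs. Both robots start at rest at the origin. In block $j$, prescribe

$$v(t)=\nu\chi(t-jh)u,\qquad x(t)=q_m(t)-s_j\frac{\bar f}{k}\chi(t-jh)u.$$

This is a smooth motion, and $f=s_j\bar f\chi(t-jh)u$ in block $j$. Because of the delay, $g$ in block $j$ depends only on $s_0,\dots,s_{j-1}$. Define

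$$\sigma_j=\frac1{\bar fh'}\int_{jh}^{(j+1)h}\chi(t-jh)\,u^Tg(t)\,dt.$$

The cross term $g^Tf$ has zero mean. The hypothesis and the Cauchy–Schwarz inequality therefore give, for every $K$,

$$\Pi'\ge\mathbb E\int_0^{Kh}\|g\|^2dt\ge\bar f^2h'\sum_{j<K}\mathbb E\sigma_j^2. \tag{21}$$

After any block the motion can be continued by rest, with the spring relaxed. Apply (2) and (16) to that continuation at time $jh+h_m$. This shows that

$$\xi_j:=\frac{2b}{\bar f^2h'}\Big(E_0+\int_0^{jh}(b\|v\|^2+v^Td)\,dt\Big)\ge0$$

for every sign sequence. With $\beta=2b\nu/\bar f$,

$$\xi_{j+1}=\xi_j+\tfrac12\beta^2+\beta(\sigma_j-s_j),\qquad \xi_0=\frac{2bE_0}{\bar f^2h'}. \tag{22}$$

We now bound the cost of keeping this random walk nonnegative. Fix $\epsilon\in(0,1)$ and put $a=1+\epsilon$. For $\xi\ge-\epsilon/2$, define

$$\Psi(\xi)=-2(1-\epsilon)\ln\big(1-e^{-a(\xi+\epsilon)}\big),\qquad \omega(\xi)=\frac1{e^{a(\xi+\epsilon)}-1}.$$

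Then $\Psi'=-2(1-\epsilon)a\omega$ and $\Psi''=2(1-\epsilon)a^2\omega(1+\omega)$. Thus $\Psi$ is convex, and

$$\tfrac12\Psi''+\tfrac12\Psi'-\tfrac14(\Psi')^2=(1-\epsilon)\epsilon\,(a\omega+a^2\omega^2)\ge(1-\epsilon)\epsilon\,\omega. \tag{23}$$

The function $\omega$ is bounded. For $\xi\ge0$, the first three derivatives of $\Psi$ are $O(\omega(\xi))$ on $[\xi-\epsilon/2,\xi+\epsilon/2]$. The implied constants here and below depend only on $\epsilon$.

Take $\beta\le\epsilon/2$, condition on $s_0,\dots,s_{j-1}$, and write $\xi=\xi_j$. Convexity gives

$$\Psi(\xi_{j+1})\ge\Psi(\xi-\beta s_j)+\Psi'(\xi-\beta s_j)\big(\tfrac12\beta^2+\beta\sigma_j\big).$$

Let $A=\frac12(\Psi'(\xi+\beta)+\Psi'(\xi-\beta))$, so that $A=\Psi'(\xi)+O(\beta\omega(\xi))$. Average over $s_j$, and use $\sigma_j^2+A\beta\sigma_j\ge-A^2\beta^2/4$. Taylor's formula then gives

$$\sigma_j^2+\mathbb E\big[\Psi(\xi_{j+1})\mid s_0,\dots,s_{j-1}\big]-\Psi(\xi)\ge\beta^2\Big(\tfrac12\Psi''+\tfrac12\Psi'-\tfrac14(\Psi')^2+O(\beta\omega)\Big)(\xi).$$

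By (23), the right side is nonnegative for all $\xi\ge0$ once $\nu$ is small enough. Fix such a $\nu$ and sum over $j$:

$$\sum_{j<K}\mathbb E\sigma_j^2\ge\Psi(\xi_0)-\mathbb E\Psi(\xi_K).$$

By (21), $\sum_j\mathbb E\sigma_j^2<\infty$. Hence (22) gives $\xi_K/K\to\beta^2/2$ in mean square. The function $\Psi$ is bounded on $[0,\infty)$ and vanishes at infinity, so $\mathbb E\Psi(\xi_K)\to0$. It follows that $\Pi'\ge\bar f^2h'\Psi(\xi_0)$. Letting $\epsilon\to0$ and $h'\to h$ gives $\Pi'\ge\Pi$. ∎

The quantity $1-e^{-\lambda E_0}$ is the probability that the Brownian limit of the uncontrolled walk (22) never reaches zero. The choice of $\Psi$ follows Fleming's logarithmic transformation of such probabilities [21].

### 5.3 Further lower bounds

The coefficient of $p$ in (18) is optimal even if passivity is not required.

**Proposition 11.** *Let the slave use (4). For every $p\ge1$ and $\epsilon>0$, there are a smooth master motion and a model satisfying Assumption 3, with $n=\dim\mathcal H=p$, $w=0$ and a conservative environment, with the following property. Every master law has $J(ph)\ge(1-\epsilon)p\bar f^2h$ for some $\theta\in\Theta$.*

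*Proof.* Index the coordinates by $j=0,\dots,p-1$, and take the model

$$\mu\ddot x_j+\theta_j\psi(x_j)=f_j,\qquad \Theta=[-k/3,k]^p,$$

starting at rest at the origin. Here $\psi$ is smooth, compactly supported, and equal to the identity on $[-4\bar f/k,4\bar f/k]$. Fix $0<a<\bar f$ and prescribe $q_{m,j}(t)=(2a/k)\chi(t-jh)$.

First solve the linear equations $\mu\ddot x_j+(k+\theta_j)x_j=kq_{m,j}$. The difference $z_j=x_j-kq_{m,j}/(k+\theta_j)$ has zero initial data and satisfies

$$\mu\ddot z_j+(k+\theta_j)z_j=-\frac{\mu k}{k+\theta_j}\,\ddot q_{m,j}.$$

Variation of constants gives $z_j=O(\sqrt\mu)$, uniformly in time. For $\theta_j=k$ and $\theta_j=-k/3$, respectively,

$$k(q_{m,j}-x_j)=\pm a\chi(t-jh)+O(\sqrt\mu).$$

The bumps have disjoint supports. For small $\mu$, therefore, $k\|q_m-x\|<\bar f$ and $|x_j|<4\bar f/k$, so the linear solution is the actual one.

Choose $\theta$ uniformly among the vertices of $\Theta$. The motion up to time $jh$ does not depend on $\theta_j$, so neither does $g$ in block $j$. The expected contribution of coordinate $j$ in that block is at least $a^2h'-O(\sqrt\mu)$. Sum over $j$, take $a$ close to $\bar f$ and $h'$ close to $h$, and then take $\mu$ small. ∎

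Theorem 10 uses an unpredictable force and a fixed slave law. A logarithmic cost remains without either restriction. For a general controller, define the slave-side distortion by $d_s(t)=\tau_s(t+h_m)-f(t)$.

**Proposition 12.** *Put $E_1=E_0+\bar f^2/(2k)$ and $K=\lfloor\log_2(\bar f^2h/(bE_1))\rfloor$, and suppose $K\ge14$. There is a smooth motion with constant $f$ on which every controller that is passive with allowance $E_0$ satisfies*

$$\int_0^{Kh}\big(\|d\|^2+\|d_s\|^2\big)dt\ge\frac{K\bar f^2h}{128}.$$

*Proof.* Choose $\chi$ with $\int\chi\,dt\ge h/2$, and let $V_j=2^jE_1/(\bar fh)$. Prescribe $v=-V_j\chi(t-jh)u$ in block $j$, and $x=q_m-\bar fu/k$ for $t\ge-h_m$. Then $f\equiv\bar fu$ and $S_0+E_0=E_1$. Let $D_j$ be the integral of $\|d\|+\|d_s\|$ over block $j$.

Consider the alternative motion in which $x$ remains constant from time $jh$ on. The master torque is unchanged up to time $(j+1)h$, and the slave torque is unchanged for as long as the slave moves. Applying (2) to this motion at time $(j+1)h$ gives

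$$\tfrac12\bar fhV_j\le E_1+\sum_{i\le j}\big(bhV_i^2+V_iD_i\big)\le E_1+\tfrac43bhV_j^2+\sum_{i\le j}V_iD_i.$$

Divide by $V_j$ and sum over $j<K$. Since $2^KbV_0\le\bar f$,

$$\tfrac12K\bar fh\le2\bar fh+\tfrac43\bar fh+2\sum_{i<K}D_i.$$

For $K\ge14$ this gives $\sum_{i<K}D_i\ge K\bar fh/8$. The Cauchy–Schwarz inequality completes the proof. ∎

If $\bar f^2/(2k)\le E_0$, this lower bound is within an absolute constant factor of (17). We do not claim that the sum in (18) is the exact minimax value for each individual model.

## 6. Numerical Example

The following numbers are evaluations of the bounds, not simulation results. The delays used in [6] satisfy Assumption 1 with $h_m=0.6$ s and $h_s=1.2$ s, so $h=1.8$ s. Take $k=50$, $\bar f=10$, $b=1$ and $E_0=1$, in SI units.

The standard P+d criterion $4B_mB_s>k^2h^2$ [3] asks, with equal damping on the two sides, for a permanent damping above $45$. The present controller is passive with nominal damping $1$, and

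$$\Pi=-2\bar f^2h\ln(1-e^{-1/90})\approx9.01\,\bar f^2h.$$

Reducing the allowance a hundredfold raises this only to about $18.2\,\bar f^2h$.

Now let the five parameters of the two-link slave in [6] be unknown, together with the stiffness of its wall, so that $p=6$. Assume exact data, a known wall position, a known bound on the slave's speed, and a parameter set as in Assumption 3. Then (18) gives

$$J(\infty)\le16.02\,\bar f^2h<\bar f^2\times29\text{ s}.$$

The distortion over an arbitrarily long session is thus smaller than that of 29 seconds of full-scale force error. If the wall position is also unknown, (19) still gives a finite total.

## 7. Conclusion

With a saturating coupling and time-stamped communication of known maximal delay, passivity need not cause a lasting loss of transparency. A delay-line reserve makes any predictor bounded by the force limit passive at the one-time cost $\Pi$, and this constant is optimal for the given slave law. For the affine models considered here, the total distortion is finite without excitation or parameter convergence. Measurement noise, sampled implementations and environments with hidden states are not treated beyond the disturbance term in (19). The exact constant when both control laws are free remains open.
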